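\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ya}{Y^{(\alpha)}}
\newcommand{\tP}{\widetilde{\mathcal P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Constant-Stepsize Stochastic Approximation Beyond the Gaussian Limit: Wasserstein Expansions, Exact Constants, and Tail Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic approximation (SA) with a constant stepsize $\alpha$ has a steady state $X^{(\alpha)}$ whose normalized error $\Ya=(X^{(\alpha)}-x^\star)/\sqrt\alpha$ is close to a Gaussian vector $Y$. Wang et al.\ bounded the distance by $O(\sqrt\alpha\log(1/\alpha))$ in $\W_1$. The order $\sqrt\alpha$, which is the best possible for this Gaussian target, has since been reached by Seo in $\W_1$ and by Zhang and Xie in $\W_2$.

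We go past this order by expanding the steady state to arbitrary accuracy. For nonlinear SA with multiplicative Markovian noise, we construct polynomials $\psi_j$, independent of $\alpha$, such that $\Ya$ is within $o(\alpha^{m/2})$ of $Y+\sum_{j\le m}\alpha^{j/2}\nabla\psi_j(Y)$ in $\W_p$. This holds for every $m\ge1$ and $p\ge1$, given a Taylor expansion of order $m+1$ at the root and $mp+2$ moments of the noise. The number of moments cannot be lowered. No Cram\'er or non-lattice condition is needed, so finite-state noise is covered.

As a consequence, we compute the limit of $\W_1(\Ya,Y)/\sqrt\alpha$ under the original hypotheses of Wang et al., and its $\W_2$ analogue under a fourth moment. We also derive Edgeworth expansions for convex sets and non-uniform tail expansions. The results apply to SGD, linear SA and Q-learning.
\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD), temporal-difference learning and Q-learning are instances of the stochastic approximation (SA) recursion
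\begin{equation}\label{eq:SA}
X^{(\alpha)}_{k+1}=X^{(\alpha)}_k+\alpha H\bigl(X^{(\alpha)}_k,Z_k\bigr).
\end{equation}
A Markov chain $(Z_k)$ supplies the data, and the aim is to find the root $x^\star$ of the averaged update. If the stepsize $\alpha$ is held fixed, the iterates keep fluctuating around $x^\star$. For small $\alpha$, their steady state satisfies $X^{(\alpha)}\approx x^\star+\sqrt\alpha\,Y$ with $Y$ a centered Gaussian vector \cite{Pflug,CMM}.

Write $\Ya=(X^{(\alpha)}-x^\star)/\sqrt\alpha$. For additive noise with three moments, the main theorem of Wang et al.\ \cite{Wang} states that
\begin{equation}\label{eq:old}
\W_1(\Ya,Y)=O\bigl(\sqrt\alpha\log(1/\alpha)\bigr).
\end{equation}
They also give an example in which the distance is at least $\sqrt\alpha/16$. Seo \cite{Seo} removed the logarithm for SGD with bounded additive noise. Zhang and Xie \cite{ZX} proved $\W_2(\Ya,Y)=O(\sqrt\alpha)$ for contractive SA with multiplicative Markovian noise.

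The order of the Gaussian error is therefore known. These bounds do not identify the error, and they provide no approximation of $\Ya$ that is more accurate than $\sqrt\alpha$. This paper provides approximations of every order.

\subsection{Main Contributions}
\begin{enumerate}
\item Theorem~\ref{thm:main} shows that, for every integer $m\ge1$ and real $p\ge1$,
\[
\W_p\Bigl(\Ya,\;Y+\sum_{j=1}^m\alpha^{j/2}\nabla\psi_j(Y)\Bigr)=o(\alpha^{m/2})
\]
when $H$ has a Taylor expansion of order $m+1$ at $x^\star$ and the noise has $mp+2$ moments. The polynomials $\psi_j$ are given by an explicit recursion. The same bound holds at finite time, up to a geometrically decaying term.

\item Proposition~\ref{prop:lower} shows that $mp+2$ moments cannot be replaced by fewer. In particular, $p+2$ is the exact threshold for the Gaussian rate $O(\sqrt\alpha)$ in $\W_p$.

\item Under the hypotheses of \eqref{eq:old}, Theorem~\ref{thm:const} gives $\W_1(\Ya,Y)=(\kappa_1+o(1))\sqrt\alpha$, with $\kappa_1$ determined by an explicit cubic polynomial. For the example of \cite{Wang}, $\kappa_1=1/8$.

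\item Proposition~\ref{prop:tail} expands the probabilities of convex sets and of tails. With four moments and a third-order Taylor expansion, the Gaussian tail error at level $a$ is $O(\sqrt\alpha)e^{-ca^2}+o(\alpha)(1+a)^{-4}$. The bound in \cite{Wang}, which uses one moment and one derivative fewer, is $O(\alpha^{1/4}\log^{1/2}(1/\alpha)/a)$.
\end{enumerate}

\subsection{Notations}
We write $\eps=\sqrt\alpha$ and $\Ya_k=(X_k^{(\alpha)}-x^\star)/\eps$. The Euclidean norm is $|\cdot|$ and the $L^s$ norm is $\|\cdot\|_s$. The distance $\W_p(U,U')$ is the infimum of $\|U-U'\|_p$ over all couplings, and $\mathrm{Lip}_1$ is the class of $1$-Lipschitz functions.

For a polynomial or a polynomial vector field, $\|\cdot\|_*$ is the sum of the absolute values of its coefficients. All polynomials below have degrees bounded independently of $\alpha$. Constants $c,C>0$ may change from line to line. They depend on the model, including the dimension, and on $m,p,q$. They do not depend on $\alpha$, on $k$ or on the initial condition. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\alpha\downarrow0$, uniformly in $k$ and in the initial condition.

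\section{Modeling}

We study \eqref{eq:SA} for a measurable map $H:\R^d\times\mathsf Z\to\R^d$, where $\mathsf Z$ is a standard Borel space.

\begin{assumption}[Markovian Noise]\label{ass:noise}
The chain $(Z_k)$ has kernel $P$ and invariant law $\pi$, and $\sup_z\|P^k(z,\cdot)-\pi\|_{\rm TV}\le C\varrho^k$ for some $\varrho<1$. Moreover $Z_0\sim\pi$, and $X_0^{(\alpha)}$ is conditionally independent of the chain given $Z_0$.
\end{assumption}

An independent i.i.d.\ sequence $(w_k)$ can be included in the state, since $(Z_k,w_k)$ is again uniformly ergodic.

Let $\bar P$ be the kernel of the time-reversed chain, and let $\Pi g=\pi(g)=\int g\,d\pi$. By duality, the norm of $\bar P^k-\Pi$ on $L^1(\pi)$ decays geometrically. Its norm on $L^\infty(\pi)$ is at most $2$. The Riesz--Thorin theorem then gives geometric decay on $L^s(\pi)$ for each $1\le s<\infty$. On these spaces we obtain a bounded operator that solves the reversed Poisson equation:
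\begin{equation}\label{eq:R}
R:=\sum_{k\ge1}(\bar P^k-\Pi),\qquad \Pi R=0,\qquad \bar P(I+R)=R+\Pi .
\end{equation}

\begin{assumption}[Contraction Toward the Root]\label{ass:stab}
Each map $H(\cdot,z)$ is $L$-Lipschitz, and $F(x):=\int H(x,z)\pi(dz)$ exists. There are a point $x^\star$, a norm $\|\cdot\|_\Lambda$, and constants $\alpha_0>0$ and $\rho<1$ such that
\[
\|x-x^\star+\alpha_0F(x)\|_\Lambda\le\rho\|x-x^\star\|_\Lambda\qquad\text{for all }x\in\R^d .
\]
\end{assumption}

Only the mean update has to contract, and the norm need not be smooth. Since $F(x^\star)=0$, the noise at the root, $\eta(z):=H(x^\star,z)$, satisfies $\pi(\eta)=0$. We write $\eta_k=\eta(Z_k)$ along the two-sided stationary chain.

\begin{assumption}[Regularity of Order $(m,q)$]\label{ass:reg}
Here $m\ge1$ is an integer and $q\ge m+2$ is real.
\begin{enumerate}
\item[(i)] $\eta\in L^q(\pi)$.
\item[(ii)] There are maps $H_j(x,z)$, homogeneous polynomials of degree $j$ in $x$ with bounded measurable coefficients, and a bounded nondecreasing function $\omega$ with $\omega(0+)=0$, such that
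\[
\Bigl|H(x^\star+x,z)-\eta(z)-\sum_{j=1}^{m+1}H_j(x,z)\Bigr|\le|x|^{m+1}\omega(|x|)\qquad\text{for all }x,z .
\]
\item[(iii)] Write $H_1(x,z)=J(z)x$, $J^\star=\pi(J)$ and $\Gamma=\sum_{k\in\mathbb Z}\E[\eta_0\eta_k^\top]$. The solution $\Sigma_Y$ of
\begin{equation}\label{eq:lyap}
J^\star\Sigma_Y+\Sigma_Y(J^\star)^\top=-\Gamma
\end{equation}
is nonsingular.
\end{enumerate}
\end{assumption}

Condition (ii) is local, because away from $x=0$ it follows from the Lipschitz property. Letting $x\to x^\star$ in Assumption~\ref{ass:stab} gives
\begin{equation}\label{eq:J}
|J(z)x|\le L|x|,\qquad\|x+\alpha_0J^\star x\|_\Lambda\le\rho\|x\|_\Lambda .
\end{equation}
Thus $J^\star$ is Hurwitz and \eqref{eq:lyap} has a unique solution. Condition (iii) holds, for example, if $\Gamma$ is positive definite. Regularity of order $(m,q)$ implies regularity of every lower admissible order.

The model of \cite{Wang} is $H(x,(z,w))=F(x)+w+\xi(z)$. There the drift $F$ is contractive and $C^2$, the chain is finite, and $w$ has three moments and a nonsingular covariance. It satisfies our assumptions with $(m,q)=(1,3)$.

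We now define the correction terms. Let $Y\sim\mathcal N(0,\Sigma_Y)$ and $n=\lfloor q\rfloor$. A polynomial $f$ is \emph{centered} if $\E f(Y)=0$. The operators $\partial_i^*f=(\Sigma_Y^{-1}y)_if-\partial_if$ commute, and Gaussian integration by parts reads $\E[\partial_ih(Y)f(Y)]=\E[h(Y)\partial_i^*f(Y)]$. For a polynomial vector field $V$, put $K_0(V)=I$ and
\[
K_r(V)f=\frac1{r!}\sum_{i_1,\dots,i_r}\partial^*_{i_1}\cdots\partial^*_{i_r}\bigl(V_{i_1}\cdots V_{i_r}f\bigr),\qquad r\ge1 .
\]

\begin{definition}[Poisson Hierarchy]\label{def:ops}
Let $H_0=\eta$ and $V_\eps(y,z)=\sum_{j=0}^{m+1}\eps^{j+1}H_j(y,z)$. Define operators $B_l=B_l(z)$ on polynomials by the formal identity
\[
\sum_{r\ge0}K_r\bigl(V_\eps(\cdot,z)\bigr)=\sum_{l\ge0}\eps^lB_l(z).
\]
Set $S_0=I$ and, for $1\le j\le n$,
\[
M_j=\sum_{l=1}^jB_lS_{j-l},\qquad S_j=RM_j,\qquad A_j=\Pi M_j .
\]
Here $R$ and $\Pi$ act on the variable $z$, coefficient by coefficient.
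\end{definition}

\begin{definition}[Correction Polynomials]\label{def:poly}
Let $f_0=1$. For $1\le j\le n-2$, let $f_j$ and $\psi_j$ be the centered polynomials determined by
\begin{equation}\label{eq:rec}
A_2f_j=-\sum_{i=0}^{j-1}A_{j+2-i}f_i,\qquad
\sum_{r\ge0}K_r\Bigl(\sum_{j=1}^{n-2}\eps^j\nabla\psi_j\Bigr)1\equiv\sum_{j=0}^{n-2}\eps^jf_j\pmod{\eps^{n-1}} .
\end{equation}
For $l\le n-2$, define a map $T_l$ and a signed measure $\Psi_l$ by
\[
T_l(y)=y+\sum_{j=1}^l\alpha^{j/2}\nabla\psi_j(y),\qquad
\Psi_l(h)=\sum_{j=0}^l\alpha^{j/2}\,\E[h(Y)f_j(Y)] .
\]
\end{definition}

Lemma~\ref{lem:poly} shows that these objects are well defined. The polynomials $f_j$ and $\psi_j$ involve only $H_0,\dots,H_{j+1}$, so for $j\le m$ they do not change when $m$ or $q$ is increased. Those with $j>m$ are used only in the proof.

\section{Main Results}

Assumptions~\ref{ass:noise}--\ref{ass:reg} are in force throughout this section. A \emph{steady state} $X^{(\alpha)}$ is the first coordinate under an invariant law of $(X_k^{(\alpha)},Z_k)$. Our statements apply to every such law. Existence and uniqueness for contractive models are treated in \cite{Wang,ZX}.

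\subsection{Wasserstein Expansion}

\begin{theorem}[Expansion to All Orders]\label{thm:main}
Let $1\le p\le q$. For all sufficiently small $\alpha$ and all $k\ge0$,
\begin{equation}\label{eq:finite}
\W_p\bigl(\Ya_k,T_m(Y)\bigr)\le o(\alpha^{m/2})+o\bigl(\alpha^{(q-2)/(2p)}\bigr)+Ce^{-c\alpha k}\bigl(1+\|\Ya_0\|_p\bigr).
\end{equation}
Every steady state satisfies this bound without the last term. In particular, if $q\ge mp+2$, then
\begin{equation}\label{eq:main}
\W_p\Bigl(\Ya,\;Y+\sum_{j=1}^m\alpha^{j/2}\nabla\psi_j(Y)\Bigr)=o(\alpha^{m/2}).
\end{equation}
\end{theorem}

For $m=1$ and $q=p+2$, the triangle inequality gives $\W_p(\Ya,Y)=O(\sqrt\alpha)$. The cases $p=1$ and $p=2$ are the rates of \cite{Seo} and \cite{ZX}. Under the same moment condition, \eqref{eq:main} gives a strictly smaller error once one correction is added. For smooth updates and noise with all moments, any power of $\alpha$ can be reached. From a fixed starting point, \eqref{eq:finite} shows that $O(\alpha^{-1}\log(1/\alpha))$ iterations are enough for this.

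The theorem allows lattice noise, and in this respect SA differs from ordinary sums. A normalized sum of $k$ random signs lies on a lattice of mesh $2/\sqrt k$, so no smooth correction brings its Wasserstein error below order $k^{-1/2}$. The same signs, fed into \eqref{eq:SA}, produce a law that can be expanded to every order.

The next result shows that the second exponent in \eqref{eq:finite} is optimal.

\begin{proposition}[Sharpness of the Moment Condition]\label{prop:lower}
Let $q>2$, $1\le p\le q$ and $\theta>0$. There is a symmetric i.i.d.\ sequence $(w_k)$ in $L^q$ for which the steady state of $X_{k+1}=(1-\alpha)X_k+\alpha w_k$ has the following property. For every family $(U_\alpha)$ that is bounded in each $L^s$, $s<\infty$, and all sufficiently small $\alpha$,
\[
\W_p(\Ya,U_\alpha)\ge\alpha^{(q-2)/(2p)+\theta}.
\]
\end{proposition}

Hence, for any $q<mp+2$, the conclusion \eqref{eq:main} can fail for every choice of the polynomials $\psi_j$.

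\subsection{Exact Constants in the Gaussian Approximation}

The first correction has a closed form. Let $F_2(y)=\int H_2(y,z)\pi(dz)$, and define
\begin{align*}
b&=-(J^\star)^{-1}\Bigl(\E F_2(Y)+\sum_{k\ge1}\E[J(Z_k)\eta_0]\Bigr),\qquad
Q(\zeta)=\int_0^\infty Q_0\bigl(e^{t(J^\star)^\top}\zeta\bigr)\,dt,\\
Q_0(\zeta)&=\ip{\zeta}{F_2(\Sigma_Y\zeta)}
+\sum_{k\in\mathbb Z}\E\bigl[\ip{\zeta}{\eta_k}\ip{\zeta}{J(Z_0)\Sigma_Y\zeta}\bigr]
+\frac16\sum_{j,k\in\mathbb Z}\E\bigl[\ip{\zeta}{\eta_0}\ip{\zeta}{\eta_j}\ip{\zeta}{\eta_k}\bigr].
\end{align*}
The vector $b$ is the known first-order bias \cite{DDB,Huo,AG}. The cubic form $Q$ measures skewness. Its three parts come from the curvature of the drift, the multiplicative noise, and the long-run third cumulant of $\eta$.

\begin{theorem}[Exact Constants]\label{thm:const}
We have $f_1=(\ip{b}{\partial^*}+Q(\partial^*))1$ and $\ip{\Sigma_Y^{-1}y}{\nabla\psi_1}-\Delta\psi_1=f_1$. Moreover,
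\[
\lim_{\alpha\downarrow0}\frac{\W_1(\Ya,Y)}{\sqrt\alpha}=\kappa_1:=\sup_{h\in\mathrm{Lip}_1}\E[h(Y)f_1(Y)].
\]
If $q\ge4$, then also
\[
\lim_{\alpha\downarrow0}\frac{\W_2(\Ya,Y)}{\sqrt\alpha}=\kappa_2:=\|\nabla\psi_1(Y)\|_2 .
\]
Each constant vanishes if and only if $b=0$ and $Q=0$.
\end{theorem}

The lower bounds in \cite{Wang,Seo} concern particular examples. Theorem~\ref{thm:const} decides, for each model satisfying our assumptions, whether the order $\sqrt\alpha$ is attained.

In dimension one, $\psi_1'(y)=b+Q(1)(y^2-\Sigma_Y)/\Sigma_Y^2$ and $\kappa_1=\E|\psi_1'(Y)|$. The example of \cite{Wang} has $F(x)=-x+\frac12(1-\cos x)$ and standard Gaussian noise. There $\Sigma_Y=1/2$, $b=1/8$ and $Q(1)=1/48$. Thus $\psi_1'(y)=(1+y^2)/12$, and
\[
\W_1(\Ya,Y)\sim\frac{\sqrt\alpha}8,\qquad \W_2(\Ya,Y)\sim\frac{\sqrt{11\alpha}}{24}.
\]
For the four-state example of \cite{Seo}, $\Sigma_Y=5/4$, $b=0$ and $Q(1)=-3/8$. This recovers the formula $\E\sin\Ya\sim\frac38e^{-5/8}\sqrt\alpha$ obtained there by direct computation.

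\subsection{Edgeworth Expansions and Tail Bounds}

\begin{proposition}\label{prop:tail}
Every steady state satisfies
\begin{align}
\sup_{h\in\mathrm{Lip}_1}\bigl|\E h(\Ya)-\Psi_m(h)\bigr|&=o(\alpha^{m/2}),\label{eq:edge}\\
\sup_{\mathsf C\text{ convex Borel}}\bigl|\PP(\Ya\in\mathsf C)-\Psi_m(\mathsf C)\bigr|&=o(\alpha^{m/4}),\label{eq:convex}
\end{align}
and, uniformly over unit vectors $\zeta$ and $a\ge0$,
\begin{equation}\label{eq:tail}
\bigl|\PP(\ip{\zeta}{\Ya}>a)-\Psi_m(\{y:\ip{\zeta}{y}>a\})\bigr|
\le o(\alpha^{m/4})\,e^{-ca^2}+\frac{o(\alpha^{m/2})}{(1+a)^{m+2}} .
\end{equation}
\end{proposition}

For $m=1$, \eqref{eq:tail} improves the steady-state tail bound of \cite{Wang} in both $\alpha$ and $a$, under the same hypotheses. For $m=2$, \eqref{eq:convex} gives a Berry--Esseen bound of order $\sqrt\alpha$ over convex sets. In that case, with $\sigma^2=\zeta^\top\Sigma_Y\zeta$ and $\Phi$ the standard normal distribution function, \eqref{eq:tail} yields
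\[
\PP(\ip{\zeta}{\Ya}>a)=1-\Phi\Bigl(\frac a\sigma\Bigr)
+\sqrt\alpha\Bigl[\frac{\ip b\zeta}{\sigma}+\frac{Q(\zeta)}{\sigma^3}\Bigl(\frac{a^2}{\sigma^2}-1\Bigr)\Bigr]\Phi'\Bigl(\frac a\sigma\Bigr)
+o(\sqrt\alpha)e^{-ca^2}+\frac{o(\alpha)}{(1+a)^4}.
\]

\section{Application on SA Models}

We check Assumptions~\ref{ass:stab} and~\ref{ass:reg}(ii) for three models.

\subsection{SGD}
Let $H(x,z)=-\nabla_xg(x,z)$, where the gradients are $L$-Lipschitz and the mean objective is $\sigma$-strongly convex. Then
\[
|x-x^\star+\alpha_0F(x)|^2\le(1-2\alpha_0\sigma+\alpha_0^2L^2)|x-x^\star|^2,
\]
so Assumption~\ref{ass:stab} holds with $\alpha_0=\sigma/L^2$. Assumption~\ref{ass:reg}(ii) holds if the derivatives of $g(\cdot,z)$ of orders $2,\dots,m+2$ are bounded and equicontinuous near $x^\star$, uniformly in $z$.

\subsection{Linear SA}
Let $H(x,z)=J(z)x+v(z)$, with $J$ bounded and $J^\star$ Hurwitz. Let $\Lambda$ solve $(J^\star)^\top\Lambda+\Lambda J^\star=-I$. Assumption~\ref{ass:stab} holds for small $\alpha_0$ in the norm $(x^\top\Lambda x)^{1/2}$. Assumption~\ref{ass:reg}(ii) holds for every $m$, with zero remainder.

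\subsection{Q-Learning}
Consider a finite Markov decision process with rewards $r(s,a)$ and discount factor $\gamma<1$. For a transition $z=(s,a,s')$, asynchronous Q-learning uses
\[
H(x,z)=\Bigl(r(s,a)+\gamma\max_{a'}x(s',a')-x(s,a)\Bigr)e_{s,a}.
\]
Suppose that each pair $(s,a)$ has stationary probability at least $d_{\min}>0$. Then Assumption~\ref{ass:stab} holds in the supremum norm with $\alpha_0=1$ and $\rho=1-(1-\gamma)d_{\min}$. Suppose also that each state has a unique optimal action. Then $H(\cdot,z)$ is affine near $x^\star$, and Assumption~\ref{ass:reg}(ii) holds for every $m$.

\begin{corollary}
In each of these models, suppose that Assumption~\ref{ass:noise} holds, that $\Sigma_Y$ is nonsingular, and that $\eta\in L^{mp+2}(\pi)$. Then \eqref{eq:main} holds. For Q-learning the moment condition is automatic, so \eqref{eq:main} holds for all $m$ and $p$.
\end{corollary}

\section{Proof Sketch}

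The generator comparison in \cite{Wang} differentiates the solution of a Stein equation. For a Lipschitz test function, that solution has too few derivatives for a higher-order expansion. We put the derivatives on a smooth density instead. The proof has four steps.

\paragraph{An auxiliary recursion.} We truncate $\eta$ at level $1/\eps$ and replace $H$ by its Taylor polynomial, with the nonlinear terms cut off away from $x^\star$. This changes $\Ya_k$ by $o(\eps^m)+o(\eps^{(q-2)/p})$ in $L^p$, apart from a transient term. Two copies of the new recursion, driven by the same data, approach each other at rate $e^{-c\alpha k}$.

\paragraph{An almost invariant measure.} We build a signed measure $\nu$ on $\R^d\times\mathsf Z$ whose density, for each $z$, is a Gaussian density times a polynomial. One step moves such a density by a small polynomial vector field. The result can be expanded to any order against a merely Lipschitz function, for each value of the noise separately. This is why the law of the noise needs no smoothness. The Poisson hierarchy cancels the terms of this expansion, and the one-step error of $\nu$ is $o(\eps^q)$.

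\paragraph{Summation.} By contraction, the one-step errors add up to $o(\eps^q)/\alpha=o(\eps^{q-2})$. The $z$-marginal of $\nu$ is exactly $\pi$, so only the dependence of test functions on $y$ has to be controlled.

\paragraph{From test functions to $\W_p$.} Our test functions have gradients that may grow like $|y|^{p-1}$. They control $\W_p^p$, which gives the exponent $(q-2)/p$.

\section{Related Literature}

\paragraph{Gaussian approximation of SA.} Weak limits of the steady state are studied in \cite{Pflug,CMM}. The closest quantitative results are \cite{Wang,Seo,ZX}, described in the introduction. The setting of \cite{ZX} is not contained in ours. It asks for a linearization of the mean update only, and it also treats drifts that are not differentiable at the root. Finite-time Wasserstein bounds with Gaussian targets appear in \cite{Haque,KS,ZXp}; the last of these gives sharp $\W_p$ rates for $p\ge2$.

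\paragraph{Higher-order results.} Expansions of the stationary bias are given in \cite{DDB,Huo,AG}. Li and Wu \cite{LW} obtain a first-order total variation expansion for least-squares SGD with Gaussian regression errors. S.~Wang \cite{SWang} uses cumulants to develop an Edgeworth expansion for an affine recursion associated with Q-learning under decaying stepsizes. Higher-order approximations of invariant laws are also known for discretized diffusions \cite{TT} and for queueing and related models \cite{BDF}. For independent sums, exact Wasserstein constants are due to Rio \cite{Rio}, transport versions of Edgeworth expansions to Bobkov \cite{Bobkov}, and the multivariate $\W_p$ rate under $p+2$ moments to Bonis \cite{Bonis}. We know of no earlier all-order Wasserstein expansion for the steady state of nonlinear SA.

\paragraph{Sources of the techniques.} At first order, Seo \cite{Seo} starts the recursion from the Gaussian law in order to smooth test functions, and then uses contraction. Comparison with an auxiliary recursion is central to \cite{ZX}. Bounding a stationary error by a one-step error divided by a contraction gap is a standard perturbation argument \cite{RS}, and is close to Braverman's prelimit generator comparison \cite{Brav}. Definition~\ref{def:ops} is a discrete form of the usual multiscale hierarchy \cite{PS}, and it continues the two Poisson equations of \cite{Wang}. The conversion of a polynomial perturbation of a Gaussian density into a gradient perturbation of the Gaussian vector is taken from Davie \cite{Davie}; see also \cite{Flint}.

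\section{Future Work}

We have not tracked how the constants depend on the dimension. The bound \eqref{eq:convex} has half the order of \eqref{eq:edge}, and we do not know whether three moments and a $C^2$ drift suffice for a convex-set bound of order $\sqrt\alpha$. It would also be useful to extend the method to singular $\Sigma_Y$ and to the non-Gaussian limits that arise at flat minima \cite{Wang,ZMM}.

\section{Proof of Theorem~\ref{thm:main}}

We take $x^\star=0$ and $\alpha\le\min\{1,\alpha_0\}$, drop the superscript $(\alpha)$ from the iterates, and fix $p\in[1,q]$. Let $\mathcal F_k=\sigma(X_0,Z_0,\dots,Z_k)$. For $h:\R^d\to\R$, define
\[
[h]=\sup_{y\ne y'}\frac{|h(y)-h(y')|}{|y-y'|\,(1+|y|+|y'|)^{p-1}} .
\]
For a polynomial-valued function $g$ of $z$, we write $\|g\|_s$ for the $L^s(\pi)$ norm of $z\mapsto\|g(\cdot,z)\|_*$.

\subsection{Preliminaries: Gaussian Calculus}

\begin{lemma}\label{lem:poly}
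Let $N=1+|\eta|$. For $1\le j\le n$, $j\le s<\infty$ and a polynomial $f$,
\begin{equation}\label{eq:holder}
\|M_jf\|_{s/j}+\|S_jf\|_{s/j}\le C\|N\|_s^j\,\|f\|_* .
\end{equation}
The polynomials $S_jf(\cdot,z)$ and $A_jf$ are centered. Moreover $A_1=0$, $A_21=0$, and \eqref{eq:rec} has a unique solution.
\end{lemma}

\begin{proof}
For $l\ge1$, each term of $B_l$ contains at most $l$ factors $\eta$, raises degrees by at most $l$, and has some $\partial_i^*$ as its outermost operator. So $B_lf$ is centered and $\|B_lf\|_*\le CN^l\|f\|_*$. Induction, H\"older's inequality and the boundedness of $R$ give \eqref{eq:holder} and the centering. The case $s=q$ shows that Definition~\ref{def:ops} makes sense.

Consider the transform
\[
\widehat f(\zeta)=\E\bigl[e^{\ip\zeta Y-\zeta^\top\Sigma_Y\zeta/2}f(Y)\bigr]=\E f(Y+\Sigma_Y\zeta).
\]
It is a degree-preserving bijection of polynomials, and $f$ is centered if and only if $\widehat f(0)=0$. It turns $\partial^*$ into multiplication by $\zeta$, multiplication by $y$ into $\Sigma_Y\zeta+\nabla_\zeta$, and $\nabla$ into $\Sigma_Y^{-1}\nabla_\zeta$. Hence it transforms $B_1$ and $B_2$ as follows:
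\begin{equation}\label{eq:B12}
B_1\mapsto\ip\zeta\eta,\qquad B_2\mapsto\tfrac12\ip\zeta\eta^2+\ip{\zeta}{J(\Sigma_Y\zeta+\nabla_\zeta)} .
\end{equation}
Since $\pi(\eta)=0$, we get $A_1=\Pi B_1=0$. The operator $A_2=\Pi B_2+\Pi B_1RB_1$ becomes
\[
\tfrac12\zeta^\top\Gamma\zeta+\ip{\zeta}{J^\star\Sigma_Y\zeta}+\ip{\zeta}{J^\star\nabla_\zeta}=\ip{\zeta}{J^\star\nabla_\zeta},
\]
by \eqref{eq:lyap}. This is differentiation along the flow $e^{t(J^\star)^\top}\zeta$, which tends to $0$ exponentially fast. Thus $A_21=0$. For centered $g$, the equation $A_2f=-g$ has a unique centered polynomial solution, given by
\begin{equation}\label{eq:solve}
\widehat f(\zeta)=\int_0^\infty\widehat g\bigl(e^{t(J^\star)^\top}\zeta\bigr)\,dt .
\end{equation}
This determines the $f_j$.

On the left of the second equation in \eqref{eq:rec}, the coefficient of $\eps^j$ is $\partial^*\!\cdot\nabla\psi_j$ plus a centered polynomial that depends only on $\psi_1,\dots,\psi_{j-1}$. The operator $-\partial^*\!\cdot\nabla$ becomes differentiation along $e^{-t\Sigma_Y^{-1}}\zeta$, so it is inverted in the same way. This determines the $\psi_j$.
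\end{proof}

The next lemma gives an expansion of any order with only one derivative of the test function.

\begin{lemma}\label{lem:taylor}
Fix an integer $l\ge0$, a constant $C_0$ and a bound on degrees. For every polynomial $f$, every polynomial vector field $V$ with $\|V\|_*\le C_0$, and every $h$ with $[h]<\infty$,
\[
\Bigl|\E\bigl[h(Y+V(Y))f(Y)\bigr]-\sum_{r=0}^l\E\bigl[h(Y)\,(K_r(V)f)(Y)\bigr]\Bigr|\le C[h]\,\|f\|_*\|V\|_*^{l+1}.
\]
\end{lemma}

\begin{proof}
By mollification and scaling, assume that $h\in C^1$ and $[h]\le1$. Then $|\nabla h(y)|\le(1+2|y|)^{p-1}$. Write $V=tW$ with $\|W\|_*=1$ and $0\le t\le C_0$. Put $h_t(y)=h(y+tW(y))$ and $G_f(t)=\E[h_t(Y)f(Y)]$.

We claim that there are polynomials $v_0,\dots,v_l$, depending on $f$ and $W$ but not on $h$ or $t$, such that
\begin{equation}\label{eq:claim}
\Bigl|G_f(t)-\sum_{r=0}^lt^r\,\E[h(Y)v_r(Y)]\Bigr|\le C\|f\|_*t^{l+1},
\end{equation}
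with $C$ uniform in $h$ and $W$. We use induction on $l$, for all degree bounds at once. We have
\[
G_f'(t)=\E\bigl[\ip{\nabla h(Y+tW(Y))}{W(Y)}f(Y)\bigr].
\]
This is at most $C\|f\|_*$ in absolute value, which proves the case $l=0$.

Let $l\ge1$, and let $W'$ be the Jacobian matrix of $W$. Then
\[
W=(I+tW')\sum_{i<l}(-tW')^iW+(-tW')^lW,\qquad
\nabla h_t(y)=(I+tW'(y))^\top\nabla h(y+tW(y)).
\]
Substitute the first identity into $G_f'$, use the second, and integrate by parts. This gives
\[
\Bigl|G_f'(t)-\sum_{i<l}t^iG_{f^{(i)}}(t)\Bigr|\le C\|f\|_*t^l,\qquad
f^{(i)}:=\partial^*\!\cdot\bigl(f\,(-W')^iW\bigr).
\]
Each $f^{(i)}$ has bounded degree and satisfies $\|f^{(i)}\|_*\le C\|f\|_*$. Expand $G_{f^{(i)}}$ to order $l-1-i$ by the induction hypothesis, and integrate in $t$. This proves \eqref{eq:claim}.

For $h\in C_c^\infty$, Taylor's formula and integration by parts show that the coefficient of $t^r$ in $G_f(t)$ is $\E[h(Y)(K_r(W)f)(Y)]$. Since $v_r$ does not depend on $h$, it equals $K_r(W)f$.
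\end{proof}

Apply Lemma~\ref{lem:taylor} with $f=1$ and $V(y)=T_l(y)-y$. By \eqref{eq:rec},
\begin{equation}\label{eq:CF}
\bigl|\E h(T_l(Y))-\Psi_l(h)\bigr|\le C[h]\,\eps^{l+1},\qquad l\le n-2 .
\end{equation}

\subsection{A Stability Estimate}

We use Shao's maximal inequality \cite[Theorem 1.1]{Shao} in the following form. If $(\xi_i)$ is a centered real sequence whose maximal correlation coefficients decay geometrically, then for $s\ge2$,
\[
\Bigl\|\max_{j\le\ell}\Bigl|\sum_{i<j}\xi_i\Bigr|\Bigr\|_s\le C\Bigl(\ell^{1/2}\max_i\|\xi_i\|_2+\ell^{1/s}\max_i\|\xi_i\|_s\Bigr),
\]
where $C$ depends only on $s$ and the decay. The maximal correlation of the stationary chain at lag $k$ is the norm of $\bar P^k-\Pi$ on $L^2(\pi)$, which decays geometrically. So, for vector-valued $g_i$ with $\pi(g_i)=0$,
\begin{equation}\label{eq:ros}
\Bigl\|\max_{j\le\ell}\Bigl|\sum_{i<j}g_i(Z_i)\Bigr|\Bigr\|_s\le C\max_i\bigl(\ell^{1/2}\|g_i\|_2+\ell^{1/s}\|g_i\|_s\bigr).
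\end{equation}
From an arbitrary initial state, \eqref{eq:ros} holds with the extra term $C\sup_{i,z}|g_i(z)|$. Indeed, by uniform ergodicity the chain can be coupled to agree with a stationary copy after a time that has geometric tails, uniformly in the initial state.

From now on, let $\ell=\lceil1/\alpha\rceil$, $i_k=\lfloor k/\ell\rfloor$ and $\bar q=2q(m+1)$. For a sequence $e=(e_k)$, let
\[
\beta_i(e)=\max_{j\le\ell}\Bigl|\sum_{k=i\ell}^{i\ell+j-1}e_k\Bigr| .
\]

\begin{lemma}\label{lem:stab}
There are $\delta_0,C>0$ and $\lambda\in(0,1)$ such that the following holds for all small $\alpha$ and any law of $Z_0$. Let $G(y,z)$ be $L$-Lipschitz in $y$ with $G(0,z)=0$. Suppose that its $\pi$-mean $\bar G$ satisfies $\|y+\alpha_0\bar G(y)\|_\Lambda\le\rho\|y\|_\Lambda$. Let $D_k,\theta_k,e_k$ be adapted sequences with
\[
D_{k+1}=D_k+\alpha G(D_k,Z_k)+\alpha\theta_k+e_k,\qquad|\theta_k|\le\delta_0|D_k| .
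\]
Then, for each $k$, there are random weights $\mu_{-1},\dots,\mu_{i_k}\ge0$ such that
\[
|D_k|\le\mu_{-1}|D_0|+\sum_{i=0}^{i_k}\mu_i\beta_i(e),
\]
and $\|\mu_i\xi\|_s\le C\lambda^{i_k-i}\|\xi\|_s$ for all $1\le s\le\bar q$ and all $\mathcal F_{(i+1)\ell}$-measurable $\xi$.
\end{lemma}

\begin{proof}
Consider the first $\ell$ steps. Let $y_0=D_0$ and $y_{j+1}=y_j+\alpha\bar G(y_j)$. With $c_0=(1-\rho)/\alpha_0$, convexity of the norm gives $\|y_j\|_\Lambda\le(1-c_0\alpha)^j\|D_0\|_\Lambda$. Put
\[
\Xi=\frac{\alpha}{\|D_0\|_\Lambda}\max_{j\le\ell}\Bigl|\sum_{k<j}\bigl(G(y_k,Z_k)-\bar G(y_k)\bigr)\Bigr|,
\]
with $\Xi=0$ if $D_0=0$. Then $\Xi\le C$. The $y_k$ are $\mathcal F_0$-measurable, so \eqref{eq:ros}, applied from the state $Z_0$, gives $\E[\Xi^{\bar q}\mid\mathcal F_0]^{1/\bar q}\le C\sqrt\alpha$.

Subtract the two recursions. For $\delta_0\le1$ and $j\le\ell$,
\[
|D_j-y_j|\le\alpha(L+1)\sum_{k<j}|D_k-y_k|+(C\delta_0+\Xi)\|D_0\|_\Lambda+\beta_0(e).
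\]
Since $1\le\alpha\ell\le2$, Gronwall's inequality yields
\[
\|D_\ell\|_\Lambda\le a_0\|D_0\|_\Lambda+C\beta_0(e),\qquad
\max_{j\le\ell}|D_j|\le C\bigl(|D_0|+\beta_0(e)\bigr),
\]
where $a_0=e^{-c_0}+C\delta_0+C\Xi$. Let $\lambda=(1+e^{-c_0})/2$. For $\delta_0$ and $\alpha$ small enough, $\E[a_0^{\bar q}\mid\mathcal F_0]\le\lambda^{\bar q}$.

The same argument on block $i$ gives an $\mathcal F_{(i+1)\ell}$-measurable factor $a_i$ with $\E[a_i^{\bar q}\mid\mathcal F_{i\ell}]\le\lambda^{\bar q}$. Iterating over the blocks gives the pathwise bound with $\mu_i=Ca_{i+1}\cdots a_{i_k-1}$, where an empty product is $1$. The bound on $\|\mu_i\xi\|_s$ follows by successive conditioning.
\end{proof}

Note that $\lambda^{i_k}\le Ce^{-c\alpha k}$. By \eqref{eq:J}, the lemma applies to $G(y,z)=J(z)y$.

\subsection{Reduction to an Auxiliary Recursion}

Define the truncated noise
\[
\tilde\eta=\eta\mathbf 1_{\{|\eta|\le1/\eps\}}-\pi\bigl(\eta\mathbf 1_{\{|\eta|\le1/\eps\}}\bigr),\qquad \tilde N=1+|\tilde\eta| .
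\]
Then $\pi(\tilde\eta)=0$, $\eps\tilde N\le3$ and $\|\tilde N\|_q\le C$. Since $\eta\in L^q$ and $n+1>q$, dominated convergence gives
\begin{equation}\label{eq:trunc}
\|\eta-\tilde\eta\|_s^s=o(\eps^{q-s})\quad(1\le s\le q),\qquad
\eps^{n+1}\pi(\tilde N^{n+1})=o(\eps^q).
\end{equation}

Let $\beta_i'$ and $\beta_i''$ denote $\beta_i(e)$ for $e_k=\eps\tilde\eta(Z_k)$ and $e_k=\eps(\eta-\tilde\eta)(Z_k)$, respectively. We have $\ell\,\pi(|\eps\tilde\eta|^{\bar q})\le C\ell\eps^2\pi(|\tilde\eta|^2)\le C$. So \eqref{eq:ros} gives
\begin{equation}\label{eq:b1}
\|\beta_i'\|_{\bar q}\le C\qquad\text{under any law of }Z_0 .
\end{equation}
Under stationarity, \eqref{eq:ros} and \eqref{eq:trunc} give
\[
\E\beta_i''\le\eps\ell\|\eta-\tilde\eta\|_1=o(\eps^{q-2}),\qquad
\E(\beta_i'')^q\le C\bigl(\|\eta-\tilde\eta\|_2^q+\eps^{q-2}\|\eta-\tilde\eta\|_q^q\bigr)=o(\eps^{q-2}).
\]
Since $x^p\le x+x^q$ for $x\ge0$, it follows that
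\begin{equation}\label{eq:b2}
\|\beta_i''\|_p=o(\eps^{(q-2)/p}).
\end{equation}

Let $\chi$ be a smooth function that equals $1$ on the unit ball and $0$ outside the ball of radius $2$. Put
\[
H_{\rm nl}(x,z)=\chi(x/\delta)\sum_{j=2}^{m+1}H_j(x,z),\qquad
\tilde H(x,z)=\tilde\eta(z)+J(z)x+H_{\rm nl}(x,z).
\]
For $\delta\le1$, the Lipschitz constant of $H_{\rm nl}(\cdot,z)$ is at most $C\delta$. Fix $\delta>0$, independently of $\alpha$, so that this is at most $\delta_0$. The auxiliary recursion is
\[
\tilde Y_{k+1}=\tilde Y_k+\eps\tilde H(\eps\tilde Y_k,Z_k).
\]

\begin{lemma}\label{lem:compare}
If $\tilde Y_0=0$, then
$\|Y_k-\tilde Y_k\|_p\le o(\eps^m)+o(\eps^{(q-2)/p})+Ce^{-c\alpha k}\|Y_0\|_p$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:stab} to $D_k=Y_k$, with $G(y,z)=\eps^{-1}(H(\eps y,z)-\eta(z))$, $\theta_k=0$ and $e_k=\eps\eta(Z_k)$. It gives $|Y_k|\le U_k'+U_k''$, where
\[
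U_k'=\sum_{i=0}^{i_k}\mu_i\beta_i',\qquad U_k''=\mu_{-1}|Y_0|+\sum_{i=0}^{i_k}\mu_i\beta_i'' .
\]
By \eqref{eq:b1} and \eqref{eq:b2},
\[
\|U_k'\|_{\bar q}\le C,\qquad \|U_k''\|_p\le o(\eps^{(q-2)/p})+Ce^{-c\alpha k}\|Y_0\|_p .
\]

Let $\mathcal R(x,z)=H(x,z)-\eta(z)-J(z)x-H_{\rm nl}(x,z)$ and $\omega_1(t)=\omega(t)+\mathbf 1_{\{t\ge\delta\}}$. The Lipschitz bounds and Assumption~\ref{ass:reg}(ii) give
\[
|\mathcal R(x,z)|\le C\min\bigl\{|x|,\;|x|^{m+1}\omega_1(|x|)\bigr\}.
\]
Use the first bound when $U_k''\ge U_k'$ and the second otherwise. Then
\[
\eps^{-1}|\mathcal R(\eps Y_k,Z_k)|\le CU_k''+C\eps^m(U_k')^{m+1}\omega_1(2\eps U_k').
\]
By the Cauchy--Schwarz and Markov inequalities,
\[
\bigl\|(U_k')^{m+1}\omega_1(2\eps U_k')\bigr\|_p\le C\|\omega_1(2\eps U_k')\|_{2p}
\le C\omega_1(2\sqrt\eps)+C\,\PP(U_k'>\eps^{-1/2})^{1/(2p)}=o(1).
\]
Therefore
\begin{equation}\label{eq:rem}
\|\eps^{-1}\mathcal R(\eps Y_k,Z_k)\|_p\le o(\eps^m)+o(\eps^{(q-2)/p})+Ce^{-c\alpha k}\|Y_0\|_p .
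\end{equation}

Now apply Lemma~\ref{lem:stab} to $D_k=Y_k-\tilde Y_k$, with $G(y,z)=J(z)y$ and
\[
\theta_k=\eps^{-1}\bigl(H_{\rm nl}(\eps Y_k,Z_k)-H_{\rm nl}(\eps\tilde Y_k,Z_k)\bigr),\qquad
e_k=\eps(\eta-\tilde\eta)(Z_k)+\eps\mathcal R(\eps Y_k,Z_k).
\]
By \eqref{eq:b2}, \eqref{eq:rem} and $\eps^2\ell\le2$,
\[
\|\beta_i(e)\|_p\le o(\eps^m)+o(\eps^{(q-2)/p})+Ce^{-ci}\|Y_0\|_p .
\]
Summing against $\lambda^{i_k-i}$ proves the lemma, with a smaller $c$.
\end{proof}

We next record how the auxiliary recursion forgets its starting point. Consider measurable functions $u$ on $\R^d\times\mathsf Z$ such that $u(0,\cdot)$ is bounded and $[u]:=\sup_z[u(\cdot,z)]<\infty$. The transition operator of $(\tilde Y_k,Z_k)$ is
\[
\tP u(y,z)=(Pu)\bigl(y+\eps\tilde H(\eps y,z),z\bigr),\qquad (Pu)(y,z)=\int u(y,z')P(z,dz').
\]

\begin{lemma}\label{lem:forget}
If $h:\R^d\to\R$ satisfies $[h]\le1$, then $\tP^kh(0,\cdot)$ is bounded and $[\tP^kh]\le Ce^{-c\alpha k}$.
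\end{lemma}

\begin{proof}
Run two copies $\tilde Y_k,\tilde Y_k'$ from $y$ and $y'$, with the same chain started at $z$. Apply Lemma~\ref{lem:stab} with $G(y,z)=J(z)y$ to each copy and to their difference, placing the contribution of $H_{\rm nl}$ in $\theta_k$. Together with \eqref{eq:b1}, this gives
\[
\|\tilde Y_k\|_{2p}+\|\tilde Y_k'\|_{2p}\le C(1+|y|+|y'|),\qquad
\|\tilde Y_k-\tilde Y_k'\|_2\le Ce^{-c\alpha k}|y-y'|,
\]
uniformly in $z$. The first bound shows that $\tP^kh(0,\cdot)$ is bounded. By the Cauchy--Schwarz inequality,
\[
|\tP^kh(y,z)-\tP^kh(y',z)|\le\|\tilde Y_k-\tilde Y_k'\|_2\,\bigl\|1+|\tilde Y_k|+|\tilde Y_k'|\bigr\|_{2p}^{p-1},
\]
and the claim follows.
\end{proof}

\subsection{An Almost Invariant Measure}

Let $\tilde V_\eps,\tilde B_l,\tilde M_j,\tilde S_j,\tilde A_j$ be the objects of Definition~\ref{def:ops} with $\tilde\eta$ in place of $\eta$. The Gaussian vector $Y$ and the polynomials $f_j$ are left unchanged. Put $f_{n-1}=f_n=0$, and define
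\[
g_j=\sum_{i=0}^j\tilde S_{j-i}f_i\quad(0\le j\le n),\qquad
\nu(u)=\sum_{j=0}^n\eps^j(u,g_j),
\]
where $(u,g):=\int\E[u(Y,z)g(Y,z)]\,\pi(dz)$.

We have $g_0=1$. The proof of \eqref{eq:holder} applies to $\tilde\eta$ and gives
\begin{equation}\label{eq:g}
\|g_j\|_{s/j}\le C\|\tilde N\|_s^j,\qquad 1\le j\le n,\quad s\in\{q,n+1\}.
\end{equation}
In particular $\|g_j\|_1\le C$. For $j\ge1$, the polynomial $g_j(\cdot,z)$ is centered. Also $\Pi g_j=f_j$, because $\Pi R=0$. Hence
\begin{equation}\label{eq:marg}
\nu(u)=\pi(u)\ \text{ if $u$ depends only on $z$},\qquad
\nu(h)=\Psi_{n-2}(h)\ \text{ if $h$ depends only on $y$}.
\end{equation}

\begin{lemma}\label{lem:defect}
Uniformly in $u$, we have $|\nu(\tP u)-\nu(u)|\le o(\eps^q)\,[u]$.
\end{lemma}

\begin{proof}
By \eqref{eq:marg} and $\pi P=\pi$, the left side does not change when we subtract $u(0,z)$ from $u$. We may thus assume that $u(0,\cdot)=0$ and $[u]\le1$. The function $Pu$ has the same two properties.

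\emph{Step 1: Expanding one transition.} The fields $\eps\tilde H(\eps y,z)$ and $\tilde V_\eps(y,z)$ agree for $|y|\le\delta/\eps$. Both are bounded by $C(1+|y|)^{m+1}$. By the Gaussian tail bound and $\|g_j\|_1\le C$, replacing the first by the second changes $\nu(\tP u)$ by $O(\eps^{n+1})$.

We have $\|\tilde V_\eps(\cdot,z)\|_*\le C\eps\tilde N(z)\le C$. For $0\le j\le n$, apply Lemma~\ref{lem:taylor} at order $n-j$ to $h=Pu(\cdot,z)$ and $f=g_j(\cdot,z)$. The operator $\sum_{r\le n-j}K_r(\tilde V_\eps)$ differs from $\sum_{l\le n-j}\eps^l\tilde B_l$ by terms that have order at least $n-j+1$ in $\eps$ and contain at most $n-j$ factors $\tilde\eta$. So, for $\pi$-almost every $z$,
\begin{multline*}
\Bigl|\E\bigl[Pu(Y+\tilde V_\eps(Y,z),z)\,g_j(Y,z)\bigr]-\sum_{l=0}^{n-j}\eps^l\,\E\bigl[Pu(Y,z)\,(\tilde B_lg_j)(Y,z)\bigr]\Bigr|\\
\le C\|g_j(\cdot,z)\|_*\bigl(\eps\tilde N(z)\bigr)^{n+1-j}.
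\end{multline*}
Multiply by $\eps^j$ and integrate over $z$. By H\"older's inequality and \eqref{eq:g} with $s=n+1$, the total error is at most $C\eps^{n+1}\pi(\tilde N^{n+1})$. This is $o(\eps^q)$ by \eqref{eq:trunc}. Since $(Pu,g)=(u,\bar Pg)$, we obtain
\begin{equation}\label{eq:onestep}
\nu(\tP u)=\sum_{j=0}^n\eps^j\Bigl(u,\;\bar P\sum_{l=0}^j\tilde B_lg_{j-l}\Bigr)+o(\eps^q).
\end{equation}

\emph{Step 2: Cancellation.} For $j\ge1$, \eqref{eq:R} gives
\[
\bar P\sum_{l=0}^j\tilde B_l\tilde S_{j-l}=\bar P(R+I)\tilde M_j=\tilde S_j+\tilde A_j .
\]
Also $\bar Pf_j=f_j$, because $f_j$ does not depend on $z$. Next, $\sum_{i<j}A_{j-i}f_i=0$ for every $j\le n$. This follows from $A_1=0$, $A_21=0$ and, when $j\ge3$, from \eqref{eq:rec} at index $j-2$. Consequently,
\begin{equation}\label{eq:cancel}
\bar P\sum_{l=0}^j\tilde B_lg_{j-l}=g_j+\sum_{i<j}\tilde A_{j-i}f_i=g_j+\sum_{i<j}(\tilde A_{j-i}-A_{j-i})f_i .
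\end{equation}

\emph{Step 3: The effect of truncation.} For $1\le j\le n$, the operator $A_j$ is the sum of the products $\Pi B_{l_1}RB_{l_2}\cdots RB_{l_r}$ over all positive integers with $l_1+\dots+l_r=j$. The same holds for $\tilde A_j$. Replace the factors $B_l$ by $\tilde B_l$ one at a time, and use
\[
\|(\tilde B_l-B_l)f\|_*\le C|\eta-\tilde\eta|\,(N+\tilde N)^{l-1}\|f\|_* .
\]
Let $t=q/(q-j+1)\in[1,q]$, so that $1/t+(j-1)/q=1$. H\"older's inequality, the boundedness of $R$ and \eqref{eq:trunc} give
\[
\|(\tilde A_j-A_j)f\|_*\le C\|\eta-\tilde\eta\|_t\,\|N+\tilde N\|_q^{j-1}\|f\|_*=o(\eps^{q-j})\|f\|_* .
\]
The last sum in \eqref{eq:cancel} is therefore $o(\eps^{q-j})$. Substituting \eqref{eq:cancel} into \eqref{eq:onestep} yields $\nu(\tP u)=\nu(u)+o(\eps^q)$.
\end{proof}

\subsection{Completion of the Proof}

Let $\tilde Y_0=0$, $[h]\le1$ and $u_j=\tP^jh$. Since $\E h(\tilde Y_k)=\pi(u_k(0,\cdot))$, \eqref{eq:marg} gives
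\[
\E h(\tilde Y_k)-\Psi_{n-2}(h)=\nu\bigl(u_k(0,\cdot)-u_k\bigr)+\sum_{j<k}\bigl(\nu(\tP u_j)-\nu(u_j)\bigr).
\]
By Lemma~\ref{lem:forget}, the first term is at most $C[u_k]\le Ce^{-c\alpha k}$ in absolute value, and $\sum_j[u_j]\le C/\alpha$. By Lemma~\ref{lem:defect}, the sum is $o(\eps^{q-2})$. Now use \eqref{eq:CF} with $l=n-2$. Since $n-1>q-2$,
\begin{equation}\label{eq:dual}
\sup_{[h]\le1}\bigl|\E h(\tilde Y_k)-\E h(T_{n-2}(Y))\bigr|\le o(\eps^{q-2})+Ce^{-c\alpha k}.
\end{equation}

To pass to $\W_p$, consider the homeomorphism $\Theta(y)=|y|^{p-1}y$ of $\R^d$. It satisfies
\begin{align*}
2\ip{\Theta(y)-\Theta(y')}{y-y'}
&=(|y|^{p-1}+|y'|^{p-1})|y-y'|^2+(|y|^{p-1}-|y'|^{p-1})(|y|^2-|y'|^2)\\
&\ge2^{1-p}|y-y'|^{p+1}.
\end{align*}
Hence $|y-y'|^p\le2^p|\Theta(y)-\Theta(y')|$. Also $[h\circ\Theta]\le p$ for $h\in\mathrm{Lip}_1$. Kantorovich--Rubinstein duality \cite{Villani} and \eqref{eq:dual} therefore give
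\[
\W_p^p\bigl(\tilde Y_k,T_{n-2}(Y)\bigr)\le2^p\,\W_1\bigl(\Theta(\tilde Y_k),\Theta(T_{n-2}(Y))\bigr)\le o(\eps^{q-2})+Ce^{-c\alpha k}.
\]
Since $n-2\ge m$, we have $\|T_{n-2}(Y)-T_m(Y)\|_p=O(\eps^{m+1})$. Lemma~\ref{lem:compare} and the triangle inequality now prove \eqref{eq:finite}.

Finally, fix $\alpha$ and let $(X_0,Z_0)$ have an invariant law. Its $z$-marginal is $\pi$. For each $k$, run the recursion for $k$ steps from $X_0\mathbf 1_{\{|X_0|\le k\}}$. The law of the result is within total variation distance $\PP(|X_0|>k)$ of the steady state. The last term of \eqref{eq:finite} is at most $Ce^{-c\alpha k}(1+k/\eps)$, which tends to $0$ as $k\to\infty$. Lower semicontinuity of $\W_p$ under weak convergence gives the steady-state bound. \qed

\appendix

\section{Proof of Proposition~\ref{prop:lower}}

Let $\gamma>0$ and $s=q+\gamma$. Take $w_k$ symmetric with $\PP(|w_k|>x)=x^{-s}$ for $x\ge1$. Then $w_k\in L^q$, and $\Ya$ has the law of $\eps\sum_{k\ge0}(1-\alpha)^kw_k$. For $\alpha\le1/2$ and $k\le1/\alpha$, we have $(1-\alpha)^k\ge1/4$.

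For independent symmetric summands, L\'evy's inequality states that $\PP(|\sum_k\xi_k|>x)\ge\frac12\PP(\sup_k|\xi_k|>x)$. With $t=\eps^{-\gamma}$, it gives
\[
\PP(|\Ya|>2t)\ge\tfrac12\Bigl(1-\bigl(1-(8t/\eps)^{-s}\bigr)^{1/\alpha}\Bigr)\ge c\,\eps^{s-2+\gamma s}.
\]
By Markov's inequality, $\PP(|U_\alpha|>t)$ decays faster than any power of $\eps$. Under every coupling, and for small $\alpha$,
\[
\E|\Ya-U_\alpha|^p\ge t^p\bigl(\PP(|\Ya|>2t)-\PP(|U_\alpha|>t)\bigr)\ge c\,\eps^{q-2+\gamma(1+s)}.
\]
It remains to choose $\gamma$ so that $\gamma(1+s)<2p\theta$. \qed

\section{Proof of Theorem~\ref{thm:const}}

\subsection{The First Correction}
By Definition~\ref{def:ops},
\[
A_31=\Pi\bigl(B_3+B_2RB_1+B_1RB_2+B_1RB_1RB_1\bigr)1 .
\]
We use the transform from Lemma~\ref{lem:poly}. Put $a(z)=\ip{\zeta}{\eta(z)}$ and $\tau(z)=\ip{\zeta}{J(z)\Sigma_Y\zeta}$. The transform of $B_31$ is $a^3/6+a\tau+\ip{\zeta}{\E H_2(Y+\Sigma_Y\zeta,z)}$. Together with \eqref{eq:B12}, this gives
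\begin{align*}
\widehat{A_31}(\zeta)
={}&\ip{\zeta}{\E F_2(Y)+\pi(JR\eta)}+\ip{\zeta}{F_2(\Sigma_Y\zeta)}+\pi\bigl(a\tau+\tau Ra+aR\tau\bigr)\\
&+\pi\Bigl(\tfrac16a^3+\tfrac12a^2Ra+\tfrac12aR(a^2)+aR(aRa)\Bigr).
\end{align*}
Now $\pi(gRg')=\sum_{k\ge1}\operatorname{Cov}(g(Z_k),g'(Z_0))$. Hence $\pi(JR\eta)=\sum_{k\ge1}\E[J(Z_k)\eta_0]$, and the terms containing $\tau$ add up to $\sum_{k\in\mathbb Z}\E[a(Z_k)\tau(Z_0)]$. The second line equals $\frac16\sum_{j,k\in\mathbb Z}\E[a(Z_0)a(Z_j)a(Z_k)]$, as one sees by ordering the three times and separating the cases in which some coincide. These series converge absolutely, by the geometric decay of $\bar P^k-\Pi$ on $L^3(\pi)$ and $L^{3/2}(\pi)$.

Thus $\widehat{A_31}(\zeta)=-\ip{\zeta}{J^\star b}+Q_0(\zeta)$. Formula \eqref{eq:solve} gives $\widehat{f_1}(\zeta)=\ip b\zeta+Q(\zeta)$, which is the stated expression for $f_1$. The equation for $\psi_1$ is the coefficient of $\eps$ in \eqref{eq:rec}.

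\subsection{The Two Limits}
Take $m=p=1$ in Theorem~\ref{thm:main} and $l=p=1$ in \eqref{eq:CF}. Uniformly over $h\in\mathrm{Lip}_1$,
\[
\E h(\Ya)-\E h(Y)=\eps\,\E[h(Y)f_1(Y)]+o(\eps).
\]
Taking the supremum over $h$ gives the limit for $\W_1$.

If $q\ge4$, Theorem~\ref{thm:main} gives $\W_2(\Ya,T_1(Y))=o(\eps)$. It therefore suffices to study $\W_2(T_1(Y),Y)$, which is at most $\eps\kappa_2$. For the lower bound, let $(Y',Y)$ be an optimal coupling of these two laws. Then
\[
\eps\kappa_2^2+O(\eps^2)=\E\psi_1(Y')-\E\psi_1(Y)
\le\|Y'-Y\|_2\,\Bigl\|\int_0^1\nabla\psi_1\bigl(Y+t(Y'-Y)\bigr)dt\Bigr\|_2 .
\]
The last factor tends to $\kappa_2$, because $\|Y'-Y\|_2\to0$ while all moments of $Y'$ stay bounded. Hence $\|Y'-Y\|_2\ge(\kappa_2-o(1))\eps$.

Each of $\kappa_1$ and $\kappa_2$ vanishes exactly when $f_1=0$. This means $\widehat{f_1}=0$, that is, $b=0$ and $Q=0$. \qed

\section{Proof of Proposition~\ref{prop:tail}}

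We may take $q=m+2$. Theorem~\ref{thm:main} and \eqref{eq:CF}, both with $p=1$, give \eqref{eq:edge}. With $p=q$, the theorem and $\|T_m(Y)-Y\|_q=O(\eps)$ give $\W_q^q(\Ya,Y)=o(\eps^m)$. Let $\Delta=o(\eps^m)$ be a positive upper bound for both this quantity and the left side of \eqref{eq:edge}.

The density of $\Psi_m$ is bounded in absolute value by a constant times the density of $\sqrt2\,Y$. A fixed nondegenerate Gaussian law gives mass at most $Ct$ to the $t$-neighborhood of the boundary of any convex set \cite[Section 3]{BR}. The indicator of a convex set $\mathsf C$ lies between the $t^{-1}$-Lipschitz functions
\[
\min\{1,\operatorname{dist}(y,\mathsf C^c)/t\}\quad\text{and}\quad\bigl(1-\operatorname{dist}(y,\mathsf C)/t\bigr)_+ ,
\]
which differ only in that neighborhood. So the error in \eqref{eq:convex} is at most $\Delta/t+Ct$. The choice $t=\sqrt\Delta$ proves \eqref{eq:convex}.

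Let $\mathcal E(a)$ be the left side of \eqref{eq:tail}. We claim that, for a sufficiently small fixed $c>0$,
\begin{equation}\label{eq:two}
\mathcal E(a)\le\frac\Delta t+Cte^{-2ca^2}\quad(0<t\le1),\qquad
\mathcal E(a)\le Ce^{-2ca^2}+\frac{C\Delta}{(1+a)^q}.
\end{equation}
The first bound is the argument above for a half-space, since $|\Psi_m|$ gives mass at most $Cte^{-2ca^2}$ to the slab $|\ip\zeta y-a|\le t$. The second is trivial for $a\le1$. For $a\ge1$, an optimal $\W_q$ coupling and Markov's inequality give
\[
\PP(\ip\zeta{\Ya}>a)\le\PP(\ip\zeta Y>a/2)+\Delta(2/a)^q,
\]
while $|\Psi_m|$ gives mass at most $Ce^{-2ca^2}$ to the half-space. This proves \eqref{eq:two}.

If $\sqrt\Delta\,e^{ca^2}\le1$, take $t=\sqrt\Delta\,e^{ca^2}$ in the first bound. Otherwise $e^{-2ca^2}\le\sqrt\Delta\,e^{-ca^2}$, and we use the second. In both cases
\[
\mathcal E(a)\le C\sqrt\Delta\,e^{-ca^2}+C\Delta(1+a)^{-q},
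\]
which is \eqref{eq:tail}. \qed

\end{document}
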